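# On Ky Fan's minimax inequality and generalized variational inequalities without compactness

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be a bifunction on a bounded complete convex subset of a Hausdorff topological vector space, zero on the diagonal, concave in the first variable and lower semicontinuous in the second. We prove that $\inf_y\sup_x f(x,y)=0$ unless $f$ has a *ladder*, that is, a separated sequence in which each term beats the convex hull of its predecessors by a fixed margin. Neither compactness nor monotonicity is assumed. For Lipschitz bifunctions we obtain a quantitative form with the best constant. In an arbitrary Banach space we deduce a Bishop–Phelps theorem for generalized variational inequalities on bounded closed convex sets. It holds for ladder-free, norm-to-weak* upper semicontinuous operators with nonempty convex weak*-compact values. For bounded continuous operators the absence of ladders is also necessary, if approximate solvability is to persist under finite products and ladder-free perturbations.

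**Keywords** Minimax inequality · Variational inequality · Nonreflexive Banach space · Bishop–Phelps theorem

**Mathematics Subject Classification** 47H04 · 47J20 · 49J35 · 49J40

## 1 Introduction

Most existence theorems for variational inequalities can be traced to the minimax inequality of Fan [9]. Its continuity hypothesis has been weakened many times, starting with Brézis [4] and Brézis, Nirenberg and Stampacchia [5]; see also [1,14,20]. Fakhar and Zafarani [8] combined several of these refinements in order to treat noncompact sets. Their coercivity condition, however, confines the problem to a compact convex subset, and for this reason their corollaries are stated in reflexive spaces.

In this paper we ask what remains of Fan's inequality when no compact subset is available. Let $X$ be a real Hausdorff topological vector space (t.v.s.) and $K\subseteq X$ a nonempty convex set. For $T:K\rightrightarrows X^*$, a solution of the generalized variational inequality GVI$(K,T)$ is a point $\bar y\in K$ for which some $\bar y^*\in T(\bar y)$ satisfies
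$$\langle \bar y^*,\bar y-x\rangle\le 0,\quad \forall x\in K.$$
For a single-valued map $F$ we write VI$(K,F)$.

Two things go wrong without compactness. By James's theorem, exact solutions are lost on every bounded closed convex subset of a Banach space that is not weakly compact, even for constant operators. Approximate solutions may be lost too, as in Wald's game [21], where the player who names the larger integer wins. We show that the second failure is always accompanied by a trace of Wald's game.

We use the following terminology for a bifunction $f:K\times K\to\mathbb R$.

(i) $f$ is *admissible* if $f(x,x)=0$, $f(\cdot,y)$ is concave, and $f(x,\cdot)$ is lower semicontinuous (l.s.c.) on $K\cap E$, for all $x,y\in K$ and all finite-dimensional subspaces $E$.

(ii) $f$ is *0-segmentary closed* [5,8] if $f(x,y)\le0$ whenever some net $y_\alpha\to y$ in $K$ satisfies $f(u,y_\alpha)\le 0$ for all $\alpha$ and all $u\in[x,y]$. This holds if $f$ is l.s.c. in the second variable.

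(iii) A sequence $(y_n)$ is *separated* if there is a neighborhood $V$ of $0$ with $y_k-y_n\notin V$ for $n<k$. A *ladder of height* $\delta>0$ for $f$ is a separated sequence in $K$ such that
$$f(x,y_k)\le-\delta,\quad \forall k\ge2,\ \forall x\in\operatorname{conv}\{y_1,\dots,y_{k-1}\}.$$

If $X$ is a Banach space, $U$ and $U^*$ denote the closed unit balls of $X$ and $X^*$, and we use two more terms.

(iv) $T$ is *regular* if it has nonempty convex weak*-compact values and is upper semicontinuous from the norm topology to the weak* topology.

(v) A *ladder of height* $\delta>0$ for $T$ is a separated sequence $(y_k)$, together with $y_k^*\in T(y_k)$, such that
$$\langle y_k^*,y_n-y_k\rangle\ge\delta,\quad \forall n<k.$$

If $T$ has bounded range, this inequality already implies separation. Subsequences of ladders are ladders, and compact sets contain none.

For admissible l.s.c. bifunctions on bounded complete convex sets, Theorem 2.1 shows that the absence of ladders gives Fan's inequality up to any $\varepsilon>0$. In Banach spaces, Theorem 2.2 reduces the error to $\varepsilon\|x-y\|$ and allows unbounded sets under a boundary condition. Theorem 2.3 is a sharp estimate for Lipschitz bifunctions. We then treat variational inequalities and prove two converse results for continuous operators. The essential point is that ladders have *positive* height. The usual finite-dimensional approximation produces only sequences of height zero, and on a bounded set that is not precompact these exist even for $f=0$.

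The closest earlier results each need some additional structure.

- Ekeland principles for bifunctions [2,6,19] assume a triangle inequality or a cyclic condition, which supplies a potential.
- Minimax theorems under double limit conditions [22] or without infinite triangular submatrices [12] concern zero-sum games.
- The density theorems of Gossez [10] and of Marques Alves and Svaiter [17,18] hold in every Banach space, but concern maximal monotone operators of type (D).
- Nonmonotone operators of the kind studied by Hess [13] are handled by adding a small multiple of the duality map, and this uses reflexivity.

We know of no earlier theorem of this kind that dispenses with compactness, monotonicity and a potential at once. On the side of necessity, Ernst and Théra [7] characterized the linear operators on Hilbert space whose variational inequalities are solvable on all bounded closed convex sets.

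Our method is to well-order a bounded set containing the feasible points and to perturb the problem by a game in which the *smaller* point wins. For a well-ordered set $I$, let $\Delta(I)$ be the set of finitely supported probability vectors on $I$, and put
$$G(u,w)=\sum_{s<t}\big(u(t)w(s)-u(s)w(t)\big),\quad u,w\in\Delta(I).$$
Then $G$ is affine in each variable, $|G|\le1$ and $G(w,w)=0$. For $I=\mathbb N$ this is the payoff of Wald's game, and also the form of Gossez's skew operator [11]. The next lemma takes the place of compactness. It is proved in the Appendix.

**Lemma 1.1** *If a sequence $(w_n)$ in $\Delta(I)$ has no subsequence that is Cauchy in $\ell^1(I)$, then there are $c>0$ and a subsequence along which $G(w_n,w_k)\le-c$ for all $n<k$.*

We also use two classical results.

**Lemma 1.2** *Let $W$ be a nonempty compact convex subset of a Hausdorff t.v.s.*

(a) [9] *If $g:W\times W\to\mathbb R$ is concave in the first variable, l.s.c. in the second and zero on the diagonal, then some $w\in W$ satisfies $g(u,w)\le0$ for all $u\in W$.*

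(b) [16] *If $Z$ is a nonempty convex set and $g:Z\times W\to\mathbb R$ is affine in each variable and continuous in the second, then $\min_W\sup_Zg=\sup_Z\min_Wg$.*

## 2 Main results

We first construct finite-dimensional approximate solutions that have a cluster point.

**Lemma 2.1** *Let $K$ be a nonempty complete convex subset of a Hausdorff t.v.s., contained in a bounded convex set $C$. Let $f$ be admissible on $K$ and have no ladder, and let $\eta>0$. Let $\mathcal D$ be a family of finite subsets of $C$, each meeting $K$, such that every finite subset of $C$ lies in a member of $\mathcal D$. Then there are points $y_D\in K\cap\operatorname{conv}D$, $D\in\mathcal D$, such that*
$$f(x,y_D)\le\eta t\quad\text{if } 0\le t\le1 \text{ and } x\in K\cap\big((1-t)y_D+t\operatorname{conv}D\big),\tag{1}$$
*and the net $(y_D)$, directed by inclusion, has a cluster point in $K$.*

*Proof* Well-order $C$ and put $b(w)=\sum_{z\in C}w(z)z$ for $w\in\Delta(C)$. Since $K$ is closed, the set
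$$W_D=\{w\in\Delta(D):b(w)\in K\}$$
is nonempty, compact and convex. Apply Lemma 1.2(a) to $f(b(u),b(w))-\eta G(u,w)$. We get $w_D\in W_D$ such that $y_D=b(w_D)$ satisfies
$$f(b(u),y_D)\le\eta\,G(u,w_D),\quad\forall u\in W_D.\tag{2}$$
If $x=(1-t)y_D+tb(v)\in K$ with $v\in\Delta(D)$, then $u=(1-t)w_D+tv$ belongs to $W_D$ and $G(u,w_D)=tG(v,w_D)\le t$. This proves (1).

Suppose that $(y_D)$ has no cluster point. Let $\mathcal U$ be an ultrafilter on $\mathcal D$ containing all the sets $\{D:D\supseteq D_0\}$. Its image under $D\mapsto y_D$ is not Cauchy, because $K$ is complete. Hence there is a neighborhood $V$ of $0$ such that $\{D:y_D\notin z+V\}\in\mathcal U$ for every $z\in K$. We can therefore choose inductively $D_1\subseteq D_2\subseteq\cdots$ with $y_{D_k}-y_{D_n}\notin V$ for $n<k$.

For $w,w'\in\Delta(C)$ we have
$$b(w)-b(w')\in\tfrac12\|w-w'\|_1\,(C-C).$$
Since $C-C$ is bounded, $(w_{D_n})$ has no Cauchy subsequence. By Lemma 1.1 we may assume that $G(w_{D_n},w_{D_k})\le-c<0$ for $n<k$.

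If $x=\sum_{n<k}\lambda_ny_{D_n}$ is a convex combination, then $u=\sum_{n<k}\lambda_nw_{D_n}$ lies in $W_{D_k}$, and (2) gives $f(x,y_{D_k})\le-\eta c$. Thus $(y_{D_n})$ is a ladder, a contradiction. $\square$

**Theorem 2.1** *Let $K$ be a nonempty, bounded, complete and convex subset of a Hausdorff t.v.s. Let $f$ be admissible and have no ladder. If $\varepsilon>0$ and $f-\varepsilon$ is 0-segmentary closed, then there is $\bar y\in K$ such that*
$$f(x,\bar y)\le\varepsilon,\quad\forall x\in K.$$
*In particular, if $f$ is l.s.c. in the second variable, then $\inf_{y\in K}\sup_{x\in K}f(x,y)=0$.*

*Proof* Apply Lemma 2.1 with $C=K$, $\eta=\varepsilon$ and the family of all nonempty finite subsets of $K$. Let a subnet $(y_{D_\alpha})$ converge to $\bar y$, and fix $x\in K$. Eventually $x,\bar y\in D_\alpha$, and then (1) with $t=1$ gives $f(u,y_{D_\alpha})\le\varepsilon$ for all $u\in[x,\bar y]$. Hence $f(x,\bar y)\le\varepsilon$. $\square$

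When $K$ is compact and $f$ is l.s.c. in the second variable, there are no ladders and the infimum is attained. This is Fan's inequality for concave bifunctions. In a Banach space the error can be made proportional to the distance, as in Ekeland's principle.

**Theorem 2.2** *Let $K$ be a closed convex subset of a Banach space, $\Omega$ a bounded open convex set, $x^{ref}\in K\cap\Omega$ and $B=K\cap\operatorname{cl}\Omega$. Let $f$ be admissible on $K$, and assume that:*

(a) *$f$ has no ladder in $B$;*

(b) *for each $\varepsilon>0$, the bifunction $f(x,y)-\varepsilon\|x-y\|$ is 0-segmentary closed on $B$ for the norm topology;*

(c) *$f(x^{ref},y)\ge0$ for all $y\in K\cap\partial\Omega$.*

*Then for every $\varepsilon>0$ there is $\bar y\in B$ such that*
$$f(x,\bar y)\le\varepsilon\|x-\bar y\|,\quad\forall x\in K.$$

Condition (b) holds if $f$ is norm l.s.c. in the second variable. If $K$ is bounded, condition (c) is void for $\Omega\supseteq K$.

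*Proof* Choose $R,r>0$ with $B\subseteq RU$ and $x^{ref}+rU\subseteq\Omega$. Put $C=4RU$. Let $\mathcal D$ consist of the finite sets $D\subseteq C$ that meet $B$ and satisfy
$$3RU\cap\operatorname{span}D\subseteq\operatorname{conv}D.$$
In each finite-dimensional subspace there is a polytope between the balls of radii $3R$ and $4R$. Hence every finite subset of $C$ lies in a member of $\mathcal D$.

Apply Lemma 2.1 on $B$ with $\eta=2R\varepsilon$. Let $x\in B\cap\operatorname{span}D$ with $x\ne y_D$, and put $t=\|x-y_D\|/(2R)\le1$. The point $y_D+(x-y_D)/t$ has norm at most $3R$, so it lies in $\operatorname{conv}D$. By (1),
$$f(x,y_D)\le\varepsilon\|x-y_D\|,\quad\forall x\in B\cap\operatorname{span}D.$$
Passing to a cluster point $\bar y$ as in Theorem 2.1 and using (b), we obtain
$$f(x,\bar y)\le\varepsilon\|x-\bar y\|,\quad\forall x\in B.\tag{3}$$

Now let $x\in K\setminus\{\bar y\}$. If $\bar y\in\Omega$, then $x_t=\bar y+t(x-\bar y)\in B$ for small $t>0$. By concavity and (3),
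$$tf(x,\bar y)\le f(x_t,\bar y)\le\varepsilon t\|x-\bar y\|.$$
If $\bar y\in\partial\Omega$, put $s=\|x-\bar y\|/r$ and
$$x'=\frac{x+sx^{ref}}{1+s}=\frac{\bar y+s\big(x^{ref}+(x-\bar y)/s\big)}{1+s}.$$
The first expression shows that $x'\in K$, and the second that $x'\in\operatorname{cl}\Omega$. By concavity, (c) and (3),
$$f(x,\bar y)\le(1+s)f(x',\bar y)\le\varepsilon\|x-\bar y+s(x^{ref}-\bar y)\|\le\varepsilon\Big(1+\frac{2R}r\Big)\|x-\bar y\|.$$
Since $R$ and $r$ do not depend on $\varepsilon$, the result follows. $\square$

For Lipschitz bifunctions, the failure of Fan's inequality is controlled by the heights of the ladders.

**Theorem 2.3** *Let $K$ be a nonempty convex subset of a normed space, with finite diameter $d$. Let $f$ be admissible and satisfy $|f(x,y)-f(x,y')|\le L\|y-y'\|$ for all $x,y,y'\in K$. Let $h$ be the supremum of the heights of its ladders, with $h=0$ if there are none. Then*
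$$\inf_{y\in K}\sup_{x\in K}f(x,y)\le\sqrt{2Ldh}.$$
*The constant $2$ cannot be decreased.*

*Proof* Denote the left side by $\gamma$, so that $0\le\gamma\le Ld$. We may assume $\gamma>0$. Fix $0<\alpha<\beta<\gamma$ and put
$$\psi(s)=(\alpha-Lds)^+,\qquad \kappa=\int_0^1\psi(s)\,ds=\frac{\alpha^2}{2Ld}.$$
For $w\in\Delta(\mathbb N)$ let $p_i(w)=\psi\big(\sum_{j>i}w(j)\big)$. Since $\psi$ is nonincreasing, $\sum_ip_i(w)w(i)\ge\kappa$.

Start with any $x_1\in K$. Given $x_1,\dots,x_n$, write $b(u)=\sum_iu(i)x_i$ and $\Delta_n=\Delta(\{1,\dots,n\})$. Apply Lemma 1.2(a) on $\Delta_n$ to
$$f(b(u),b(w))-\sum_ip_i(w)\big(u(i)-w(i)\big).$$
We obtain $w_n\in\Delta_n$ such that $y_n=b(w_n)$ satisfies
$$f(b(u),y_n)\le\sum_ip_i(w_n)u(i)-\kappa,\quad\forall u\in\Delta_n.\tag{4}$$
Then choose $x_{n+1}\in K$ with $f(x_{n+1},y_n)>\beta$. For $k>n$, the Lipschitz condition and (4) give
$$\beta<p_{n+1}(w_k)+L\|y_n-y_k\|.\tag{5}$$
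As $p_{n+1}\le\alpha$, the sequence $(y_n)$ is separated.

Restrict $n$ and $k$ to an infinite set of indices along which $w_n$ converges coordinatewise to some $a$. Put $e=1-\sum_ia(i)$. For each fixed $i$ we have $\limsup_kp_i(w_k)\le\psi(e)$. Moreover,
$$\|y_n-y_k\|\le d\Big(1-\sum_i\min\{w_n(i),w_k(i)\}\Big),$$
so $\limsup_{n,k\to\infty}\|y_n-y_k\|\le de$. Letting $k\to\infty$ and then $n\to\infty$ in (5), we find
$$\beta\le\psi(e)+Lde=\max\{\alpha,Lde\}.$$
Thus $Lde>\alpha$, so $\psi(e)=0$ and $p_i(w_k)\to0$ for each $i$. By (4), for every $n$,
$$\limsup_k\ \sup\big\{f(x,y_k):x\in\operatorname{conv}\{x_1,\dots,x_n\}\big\}\le-\kappa.$$
Hence $(y_n)$ contains ladders of every height less than $\kappa$. So $h\ge\alpha^2/(2Ld)$, and we let $\alpha\to\gamma$.

To see that the constant is optimal, let $K=\{y\in\ell^1:y\ge0,\ \sum_iy_i=1\}$, so that $d=2$. For $0<m<1$ put $\psi_m(s)=(1-s/m)^+$ and
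$$q_i(y)=\int_0^1\psi_m\Big(sy_i+\sum_{j>i}y_j\Big)ds,\qquad f_m(x,y)=\sum_ix_iq_i(y)-\frac m2.$$
Then $\sum_iy_iq_i(y)=\int_0^1\psi_m=m/2$, so $f_m(y,y)=0$. When $y$ is replaced by $y'$, the argument of $\psi_m$ changes by at most $\|y-y'\|_1/2$, so we may take $L=1/(2m)$. Since $f_m\ge-m/2$, we have $h\le m/2$ and $2Ldh\le1$. On the other hand $q_i(y)\to1$ as $i\to\infty$, so $\sup_xf_m(x,y)=1-m/2$ for every $y$. Let $m\to0$. $\square$

We turn to variational inequalities. The following proposition gives a supply of operators without ladders.

**Proposition 2.1** *Let $B$ be a bounded subset of a Banach space $X$. A map $T:B\rightrightarrows X^*$ has no ladder in each of the following cases.*

(a) *There is $\varphi:B\to\mathbb R$, bounded below, with $\langle y^*,x-y\rangle\le\varphi(x)-\varphi(y)$ for all $x,y\in B$ and $y^*\in T(y)$.*

(b) *$T(B)$ is relatively norm compact.*

(c) *$B$ is weakly compact, $T(B)$ is bounded, and one of the following holds:*

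- *$y_k\rightharpoonup y$ and $y_k^*\in T(y_k)$ imply $\limsup_k\langle y_k^*,y_k-y\rangle\ge0$;*
- *$T$ is quasimonotone, that is, $\langle x^*,y-x\rangle>0$ implies $\langle y^*,y-x\rangle\ge0$ for $x^*\in T(x)$, $y^*\in T(y)$.*

(d) *$T=\rho_1T_1+\rho_2T_2$, where $T_1,T_2$ have no ladder and the functions $\rho_1,\rho_2:B\to[0,\infty)$ are bounded.*

The first condition in (c) holds for operators that are pseudomonotone in the sense of Brézis.

*Proof* Suppose that $(y_k,y_k^*)$ is a ladder of height $\delta$.

(a) We get $\varphi(y_k)\le\varphi(y_{k-1})-\delta$ for all $k\ge2$, which is impossible.

(b) Along a subsequence, $y_k^*\to y^*$ in norm and $\langle y^*,y_k\rangle$ converges. Then $\langle y_k^*,y_{k-1}-y_k\rangle\to0$, a contradiction.

(c) We may assume $y_k\rightharpoonup y$. By Mazur's theorem, $y$ is a norm limit of convex combinations of the $y_n$. As $T(B)$ is bounded, $\langle y_k^*,y-y_k\rangle\ge\delta/2$ for large $k$. This contradicts the first condition. For such a $k$ and all large $j$ we also have $\langle y_k^*,y_j-y_k\rangle>0$. Quasimonotonicity would give $\langle y_j^*,y_k-y_j\rangle\le0$, again a contradiction.

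(d) Write $y_k^*=\rho_1(y_k)y^*_{k,1}+\rho_2(y_k)y^*_{k,2}$ with $y^*_{k,i}\in T_i(y_k)$. By Ramsey's theorem there are $i$ and a subsequence with $\rho_i(y_k)\langle y^*_{k,i},y_n-y_k\rangle\ge\delta/2$ for all $n<k$. Since $\rho_i$ is bounded, this is a ladder for $T_i$. $\square$

Conditions (I) and (II) below are the coercivity conditions used in [8,14].

**Theorem 2.4** *Let $K$ be a nonempty closed convex subset of an arbitrary Banach space $X$. Let $T:K\rightrightarrows X^*$ be regular and have no bounded ladder. Then* (I) $\Rightarrow$ (II) $\Rightarrow$ (III), *where:*

(I) *for some $x^{ref}\in K$, the set $\{y\in K:\min_{y^*\in T(y)}\langle y^*,y-x^{ref}\rangle<0\}$ is bounded;*

(II) *for some open ball $\Omega$ and some $x^{ref}\in K\cap\Omega$, we have $\min_{y^*\in T(y)}\langle y^*,y-x^{ref}\rangle\ge0$ on $K\cap\partial\Omega$;*

(III) *there is a bounded set $B\subseteq K$ such that, for every $\varepsilon>0$, GVI$(K,T+e^*)$ has a solution in $B$ for some $e^*\in\varepsilon U^*$.*

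*Proof* If (I) holds, any open ball containing $x^{ref}$ and the set in (I) satisfies (II).

Assume (II) and put
$$f(x,y)=\min_{y^*\in T(y)}\langle y^*,y-x\rangle .$$
This bifunction is concave in $x$ and zero on the diagonal. Let $y_n\to y$ in norm, and let $y_n^*\in T(y_n)$ attain $f(x,y_n)$. The image under $T$ of the compact set $\{y,y_1,y_2,\dots\}$ is weak*-compact, hence norm bounded. So $\langle y_n^*,y_n-y\rangle\to0$. Upper semicontinuity gives $\liminf_n\langle y_n^*,y-x\rangle\ge f(x,y)$. Thus $f(x,\cdot)$ is norm l.s.c.

Suppose that $(y_k)$ is a ladder of height $\delta$ for $f$. Lemma 1.2(b), with $Z=\operatorname{conv}\{y_1,\dots,y_{k-1}\}$ and $W=T(y_k)$, gives $y_k^*\in T(y_k)$ such that $\langle y_k^*,y_n-y_k\rangle\ge\delta$ for all $n<k$. So $(y_k)$ is a ladder for $T$, and therefore $f$ has no bounded ladder.

By Theorem 2.2 there is $\bar y\in B=K\cap\operatorname{cl}\Omega$ with
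$$\min_{z^*\in T(\bar y)+\varepsilon U^*}\langle z^*,\bar y-x\rangle=f(x,\bar y)-\varepsilon\|x-\bar y\|\le0,\quad\forall x\in K.$$
Lemma 1.2(b) now gives a single $z^*=\bar y^*+e^*$ that works for all $x\in K$. $\square$

**Corollary 2.1** *Let $K$ and $T$ be as in Theorem 2.4. Suppose that $K$ is bounded, or that for some $x^{ref}\in K$*
$$\min_{y^*\in T(y)}\frac{\langle y^*,y-x^{ref}\rangle}{\|y\|}\to\infty\quad\text{as }\|y\|\to\infty,\ y\in K.$$
*Then the set of $x^*\in X^*$ for which GVI$(K,T-x^*)$ has a solution is norm dense in $X^*$.*

*Proof* Each $T-x^*$ is regular and satisfies (I). It has no bounded ladder by Proposition 2.1(b) and (d). $\square$

For $T=0$ and bounded $K$, this is the Bishop–Phelps theorem [3].

*Example 2.1* Let $Q\subseteq\mathbb R^n$ be bounded and open, and let $X=W_0^{1,1}(Q)$. Let $\rho:X\to[0,\infty)$ be bounded and continuous, and let $g$ be a bounded Carathéodory function. Define
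$$\langle F(u),v\rangle=\rho(u)\int_Q\frac{\nabla u\cdot\nabla v}{\sqrt{1+|\nabla u|^2}}\,d\xi+\int_Qg(\xi,u,\nabla u)\,v\,d\xi .$$
The space is not reflexive, and in general $F$ is neither monotone nor a gradient. It is regular by dominated convergence. The first integral is the derivative of the convex area functional. The second defines a map with relatively compact range, because the embedding $X\to L^1(Q)$, and hence its adjoint, is compact. By Proposition 2.1 and Corollary 2.1, for every nonempty bounded closed convex $K\subseteq X$, the problem VI$(K,F-x^*)$ is solvable for a norm dense set of $x^*$.

We next show that the hypothesis on ladders is necessary in two settings. Recall that $F$ is *pseudomonotone* in the sense of Karamardian if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$. This property depends only on the direction of $F$, so we measure errors relative to $\|F\|$. Put $\hat F=F/\|F\|$, with $\hat F=0$ at the zeros of $F$.

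**Corollary 2.2** *Let $X$ be a Banach space, and let $F:X\to X^*$ be norm continuous and pseudomonotone in the sense of Karamardian. The following are equivalent:*

(a) *$\hat F$ has no bounded ladder;*

(b) *for every nonempty bounded closed convex $K\subseteq X$ and every $\varepsilon>0$, there is $\bar y\in K$ with*
$$\langle F(\bar y),\bar y-x\rangle\le\varepsilon\|F(\bar y)\|\,\|x-\bar y\|,\quad\forall x\in K.$$

*Proof* Assume (a). A zero of $F$ in $K$ satisfies (b). If there is none, apply Theorem 2.2 to $\langle\hat F(y),y-x\rangle$.

Conversely, let $(y_n)$ be a bounded ladder of height $\delta$ for $\hat F$, and put
$$K=\operatorname{cl}\big(\operatorname{conv}\{y_n:n\ge1\}+\tfrac\delta2U\big).$$
Let $y\in K$. For some $k$, the distance from $y$ to $\operatorname{conv}\{y_1,\dots,y_{k-1}\}$ is less than $\delta$, so $\langle\hat F(y_k),y-y_k\rangle>0$. By pseudomonotonicity $\langle F(y),y-y_k\rangle>0$, and in particular $F(y)\ne0$. Since $y_k+\frac\delta2U\subseteq K$,
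$$\sup_{x\in K}\langle F(y),y-x\rangle\ge\tfrac\delta2\|F(y)\|.$$
Thus (b) fails for $\varepsilon<\delta/(2\operatorname{diam}K)$. $\square$

In a reflexive space, (a) always holds by Proposition 2.1(c). On $\ell^1$ it fails for the skew operator $F(y)_i=\sum_j\operatorname{sgn}(j-i)y_j$, for which the unit vectors form a ladder.

The second converse assumes no monotonicity. It shows that no bounded continuous operator can be added to our class if the class is to remain closed under sums and finite products. Give $X^N$ the maximum norm, and write $F^N(y^1,\dots,y^N)=(F(y^1),\dots,F(y^N))$.

**Theorem 2.5** *Let $K$ be a nonempty bounded closed convex subset of a Banach space $X$, and let $F:K\to X^*$ be bounded and norm continuous. The following are equivalent:*

(a) *$F$ has no ladder;*

(b) *for every $N\ge1$, every bounded regular $S:K^N\rightrightarrows(X^N)^*$ without ladders and every $\varepsilon>0$, there is $e^*$ with $\|e^*\|\le\varepsilon$ such that GVI$(K^N,F^N+S+e^*)$ has a solution.*

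*Proof* (a)$\Rightarrow$(b). By Ramsey's theorem, a ladder of height $\delta$ for $F^N$ yields in some coordinate a ladder of height $\delta/N$ for $F$; separation is automatic because $F$ is bounded. So $F^N$ has no ladder. Proposition 2.1(d) and Theorem 2.4 now give (b).

(b)$\Rightarrow$(a). Let $(y_n)_{n\ge0}$ be a ladder of height $\delta$ for $F$. Put $M=\sup_K\|F\|$ and $d=\operatorname{diam}K$. A finite-dimensional affine subspace contains only finitely many $y_n$, so we may assume that the $y_n$ are affinely independent. Then the piecewise affine path $c:[0,\infty)\to K$ with $c(n)=y_n$ is injective. Choose $N$ with
$$(N-2)\delta-2Md\ge d+1 .$$

*First step: a ray in $K^N$.* For $1\le i\le N$ and $nN\le t\le(n+1)N$, put
$$\theta_i(t)=n+\min\{1,(t-nN-i+1)^+\},\qquad \Gamma(t)=\big(c(\theta_1(t)),\dots,c(\theta_N(t))\big).$$
The path $\Gamma$ is continuous, and it is injective because $\sum_i\theta_i(t)=t$. At most one of the numbers $\theta_i(t)$ is not an integer, and $\theta_i(t)\ge\theta_i(s)+1$ when $t\ge s+N$. Hence
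$$\langle F^N(\Gamma(t)),\Gamma(s)-\Gamma(t)\rangle\ge(N-2)\delta-2Md\ge d+1\quad\text{if }t\ge s+N.\tag{6}$$
In particular, $(t_j)$ is bounded whenever $(\Gamma(t_j))$ converges. So $\Gamma$ is a homeomorphism onto a closed set. By Tietze's theorem there is a continuous $\sigma:K^N\to[0,\infty)$ with $\sigma(\Gamma(t))=t$. Put $\pi=\Gamma\circ\sigma$.

*Second step: the perturbation.* We adapt Klee's device [15] of retracting onto a ray and shifting along it. Define the continuous maps
$$\omega(y)=(1+\sigma(y))\|y-\pi(y)\|+2\|F^N(y)-F^N(\pi(y))\|,$$
$$\chi(y)=\min\{1,(2-2\omega(y))^+\},\qquad z(y)=\Gamma\big(1+\sigma(y)(1-2\omega(y))^+\big).$$
The map $z$ takes values on the ray and $z(\Gamma(t))=\Gamma(t+1)$, so $z$ has no fixed point. Put
$$V(y)=\{v^*:\|v^*\|\le1,\ \langle v^*,y-z(y)\rangle=\|y-z(y)\|\},$$
$$\lambda(y)=\chi(y)+(NM+1)(1-\chi(y)),\qquad S(y)=\lambda(y)V(y)-\chi(y)F^N(\pi(y)).$$
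The map $S$ is bounded and has nonempty convex values, and its graph is closed for the product of the norm and weak* topologies. Hence $S$ is regular.

Every $y^*\in F^N(y)+S(y)$ has the form
$$y^*=\chi(y)\big(v^*+F^N(y)-F^N(\pi(y))\big)+(1-\chi(y))\big((NM+1)v^*+F^N(y)\big)$$
with $v^*\in V(y)$. We have $\|F^N(y)\|\le NM$, and $\|F^N(y)-F^N(\pi(y))\|<\frac12$ wherever $\chi(y)>0$. Therefore
$$\langle y^*,y-z(y)\rangle\ge\tfrac12\|y-z(y)\|>0.$$
So GVI$(K^N,F^N+S+e^*)$ has no solution when $\|e^*\|<\frac12$.

*Third step: $S$ has no ladder.* Suppose that $(u_k)$ is a ladder for $S$, with associated functionals $v_k^*\in V(u_k)$. For this ladder, or any relabeled subsequence, put
$$A_k=\langle v_k^*,u_{k-1}-u_k\rangle,\qquad P_k=\chi(u_k)\langle F^N(\pi(u_k)),u_{k-1}-u_k\rangle .$$
Then $\lambda(u_k)A_k-P_k$ is bounded below by a positive constant. Note that
$$A_k\le\|u_{k-1}-z(u_k)\|-\|u_k-z(u_k)\|.$$
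Hence, if the points $z(u_k)$ lie in a compact set, we can pass to a subsequence for which $\limsup_k A_k\le0$.

After passing to a subsequence, one of the following holds for all $k$.

1. $\omega(u_k)\ge1$. Then $P_k=0$ and $z(u_k)=\Gamma(1)$.
2. $\omega(u_k)<1$ and $(\sigma(u_k))$ is bounded. Then $z(u_k)$ and $\pi(u_k)$ lie in a compact set. As in Proposition 2.1(b), we may assume $P_k\to0$.
3. $\frac12<\omega(u_k)<1$ and $\sigma(u_k)\ge\sigma(u_{k-1})+N$. Then $z(u_k)=\Gamma(1)$ and $\|u_k-\pi(u_k)\|\to0$. By (6), $P_k\ge0$ for large $k$.
4. $\omega(u_k)\le\frac12$ and $\sigma(u_k)\ge\sigma(u_{k-1})+N$. Then $\lambda(u_k)=\chi(u_k)=1$ and $\|u_k-\pi(u_k)\|\to0$. By (6), $P_k\ge d\ge A_k$ for large $k$.

In every case some subsequence satisfies $\limsup_k(\lambda(u_k)A_k-P_k)\le0$, a contradiction. Thus $S$ has no ladder, and (b) fails. $\square$

*Remark 2.1*

(1) Completeness cannot be dropped from Theorem 2.1. On $K=\Delta(\mathbb N)\subseteq\ell^1$, let $F(y)_i=-(1-4^iy_i)^+$ for $i\ge1$. This map is regular, and it satisfies Proposition 2.1(a) with $\varphi(y)=-\sum_i\int_0^{y_i}(1-4^is)^+ds$. However, $\langle F(y),y-e_i\rangle\ge11/12$ for every unit vector $e_i$ with $y_i=0$.

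(2) The compact theory of [5,8,9] allows quasiconcave bifunctions, but here concavity is needed. With $f_m$ as in the proof of Theorem 2.3, the bifunction $\max\{f_m,0\}$ is continuous, quasiconcave in $x$ and has no ladder, while its inf-sup is $1-m/2$. The family $f_m$ also shows that the inf-sup admits no bound depending only on $h$ and tending to $0$ with $h$.

(3) Regularity alone does not give Theorem 2.4, even in Hilbert space. Let $g$ be a continuous self-map of the unit ball $K$ of $\ell^2$ without fixed points, and put $F(y)=(y-g(y))/\|y-g(y)\|$. Then VI$(K,F+e^*)$ has no solution for $\|e^*\|<1$. In particular, the upper semicontinuity in [8, Corollary 2.1] cannot be understood with respect to the norm topology of $K$.

(4) Corollary 2.2 assumes norm continuity. We do not know whether it holds under the upper sign-continuity used in [1,8].

## Appendix

*Proof of Lemma 1.1* Replace $I$ by the union of the supports of the $w_n$, with a greatest element adjoined. Then $I$ is countable and well-ordered. After passing to a subsequence, the limits
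$$a(t)=\lim_nw_n(t),\qquad H(t)=\lim_n\sum_{s\le t}w_n(s)$$
exist for all $t\in I$. We have $\sum_ta(t)\le1$. The function $H$ is nondecreasing and equals $1$ at the greatest element.

Put $\mu(t)=H(t)-\sup_{s<t}H(s)\ge0$, where $\sup\emptyset=0$. Since $I$ is well-ordered, transfinite induction gives $H(t)=\sum_{s\le t}\mu(s)$. Consequently
$$\sum_t\mu(t)=1,\qquad 2\sum_t\mu(t)H(t)=1+\sum_t\mu(t)^2.\tag{7}$$

From the identity
$$G(u,w)=\sum_tu(t)\Big(2\sum_{s\le t}w(s)-w(t)-1\Big)$$
we obtain, for each fixed $n$,
$$\begin{aligned}\lim_kG(w_n,w_k)&=\sum_tw_n(t)\big(2H(t)-a(t)-1\big)\\&=2\sum_s\mu(s)\sum_{t\ge s}w_n(t)-\sum_ta(t)w_n(t)-1.\end{aligned}$$
For each $s$ we have $\sum_{t\ge s}w_n(t)\to1-H(s)+a(s)$. Both $\mu$ and $a$ are summable, so dominated convergence and (7) give
$$\begin{aligned}\lim_n\lim_kG(w_n,w_k)&=2\sum_s\mu(s)\big(1-H(s)+a(s)\big)-\sum_sa(s)^2-1\\&=-\sum_s\big(\mu(s)-a(s)\big)^2.\end{aligned}$$

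If $\mu=a$, then $\sum_ta(t)=1$ and
$$\|w_n-a\|_1=2\sum_t\big(a(t)-w_n(t)\big)^+\to0,$$
contrary to the hypothesis. So the double limit equals $-2c$ for some $c>0$. Discard finitely many terms, so that $\lim_kG(w_n,w_k)<-c$ for every $n$. We can then choose $n_1<n_2<\cdots$ inductively with $G(w_{n_i},w_{n_j})\le-c$ for all $i<j$. $\square$
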